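\documentclass[11pt,reqno,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rlasso}{\texttt{rLasso}}
\newcommand{\omp}{\texttt{OMP}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

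\begin{document}

\title{Sparse recovery from function samples --\\
A short proof of instance optimality for \rlasso\ and \omp}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary, self-contained proof of the recovery theorem of Moeller, Neumayer, Pozharska, Sommerfeld and Ullrich.
It states that, for a bounded orthonormal basis and a finite index set $J$, Square Root Lasso and Orthogonal Matching Pursuit are instance optimal with about $n\log^2 n\log|J|$ random samples.
The proof does not use the restricted isometry property.
Apart from a bound on the column norms, it needs one lower estimate for the sampling matrix, which we obtain by comparing distribution functions at a single level and integrating over the level.
For Orthogonal Matching Pursuit, a second integral counts the iterations and replaces the usual induction over blocks of coefficients.
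The only result we quote is Hoeffding's inequality.
\end{abstract}

\section{Introduction}

Suppose that a function $f\colon\Omega\to\C$ on a probability space $(\Omega,\mu)$ is known only at points $\bX=(x^1,\dots,x^m)$, drawn independently from $\mu$.
Let $\mathcal B=\{b_j\colon j\in I\}$ be a countable orthonormal basis of $L_2(\mu)$ with $B\coloneqq\sup_j\|b_j\|_{L_\infty}<\infty$, and let $J\subset I$ be finite.
A decoder computes an approximation $\sum_{j\in J}c_jb_j$ of $f$ from
\begin{equation}\label{eq:matrix}
\bA\coloneqq m^{-1/2}\bigl(b_j(x^l)\bigr)_{1\le l\le m,\,j\in J}
\qquad\text{and}\qquad
\by\coloneqq m^{-1/2}\bigl(f(x^l)\bigr)_{1\le l\le m},
\end{equation}
where $m$ may be much smaller than $|J|$.

The main theorem of Moeller, Neumayer, Pozharska, Sommerfeld and Ullrich \cite[Thm.~2.9]{MNPSU} concerns two such decoders $H_\bX$, namely Square Root Lasso (\rlasso) with a parameter of order $n^{1/2}$ and Orthogonal Matching Pursuit (\omp) with $24n$ iterations.
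If $m$ is at least of order $n\log^2n\log|J|$, then with high probability
\begin{equation}\label{eq:intro}
\|f-H_\bX(f)\|_{L_q}\le C_B\,n^{1/2-1/q}\bigl(n^{-1/2}\sigma_n(f;\mathcal B)_{\mathcal A_1}+\|f-P_Jf\|_{L_\infty}\bigr)
\end{equation}
for all $2\le q\le\infty$ and all $f$ in the Wiener space $\mathcal A_1$ at once.
Here $P_J$ is the orthogonal projection onto the span of $(b_j)_{j\in J}$, and $\sigma_n$ is the error of best $n$-term approximation.

The proof in \cite{MNPSU} imports two substantial theorems.
One is the restricted isometry property (RIP) of $\bA$, and the other is the analysis of \omp\ under the RIP.
For \rlasso, it passes from the RIP to the robust null space property and then quotes a further recovery theorem.

\paragraph{Contribution.}
We prove \eqref{eq:intro} from first principles, for the same decoders, with the same parameters, and for the same number of samples and failure probability; see Theorem~\ref{thm:main} and Remark~\ref{rem:compare}.
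All that we use about $\bA$ is that its columns have norm at most $\sqrt2$ and that
\begin{equation}\label{eq:RE}
\|\bz\|_2^2\le 2\|\bA\bz\|_2^2+\frac{\|\bz\|_1^2}{256\,n}\qquad\text{for all }\bz\in\C^J.
\end{equation}
Each of the two imported theorems is replaced by an inequality that depends on a threshold $t$, followed by an integration in $t$.

To prove \eqref{eq:RE}, we bound the measure of a level set $\{|g|>1.1t\}$ by the empirical measure of $\{|g|>0.9t\}$ and integrate against $2t\dd t$.
Different levels never interact.
Consequently there is no chaining, no decomposition into disjoint bands, and no symmetrization.

For \omp, we bound the total progress made in the iterations whose largest correlation is at most $t$, and integrate against $t^{-3}\dd t$.
Every iteration then contributes the same constant to one side, and every significant coefficient contributes the same constant to the other, whatever its size.
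This needs no upper RIP bound, which is why the one-sided estimate \eqref{eq:RE} suffices for the whole theorem.

\paragraph{Related work.}
The closest predecessor of our proof of \eqref{eq:RE} is the ``simpler analysis'' of Haviv and Regev \cite[Sec.~3]{HR}.
RIP bounds of the same order for general bounded systems are in \cite{ABW,BDJR,CDTW}.
From \cite{HR} we take the use of Maurey's empirical method \cite{Pis} with about $t^{-2}$ atoms at height $t$.
Their argument selects one approximant per scale, assembles these into a function on disjoint bands, counts the resulting tuples, and tracks the points at which some scale fails.
The integration makes these steps unnecessary.
Comparing two thresholds through a random average of atoms is the device behind the margin bound of Schapire, Freund, Bartlett and Lee \cite{SFBL}.
Bounding an empirical second moment from below through its level sets appears in the work of Koltchinskii and Mendelson \cite{KM}.

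Recently, Burstein, Iosevich and Krause \cite{BIK} removed one factor $\log n$ from the RIP bound for flat unitary matrices, using entropic descent, a second independent sample and a count of correction records.
Our argument gives the sample size of \cite{MNPSU} and does not reach that sharper bound.

Recovery by $\mathcal O(n)$ iterations of \omp\ under the RIP is due to Zhang \cite{Zha}, and streamlined proofs are given in \cite{CDD} and \cite[Sec.~6.4]{FR}.
These proofs proceed in stages, group the missing coefficients into dyadic blocks, and use both sides of the RIP.
Our one-step estimates \eqref{eq:decrease} and \eqref{eq:excess} are variants of theirs.
The integral that combines them is, to our knowledge, new.
For \rlasso\ we use the standard argument under a restricted eigenvalue condition and claim no novelty; compare \cite{BCW,BRT,PJ}.

\paragraph{Outline.}
Section~\ref{sec:recovery} introduces the decoders.
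Their deterministic analysis is in Section~\ref{sec:analysis}, and the theorem follows in Section~\ref{sec:functions}.
Appendix~\ref{app:sampling} proves the sampling lemma behind \eqref{eq:RE}.

\paragraph{Notation.}
Logarithms are natural, and $u_+\coloneqq\max\{u,0\}$.
We write $\|\cdot\|_p$ for the $\ell_p$-norm, $\bA_j$ for the $j$-th column of $\bA$, and $\bv_T$ for the restriction of a vector $\bv$ to an index set $T$.
If $T$ indexes $n$ entries of largest modulus, then $\sigma_n(\bv)_1\coloneqq\|\bv_{T^c}\|_1$.
The empirical measure is $\mu_\bX\coloneqq m^{-1}\sum_l\delta_{x^l}$.

The space $\mathcal A_1$ consists of the series $f=\sum_j[f]_jb_j$ with $[f]\in\ell_1(I)$, and $\sigma_n(f;\mathcal B)_{\mathcal A_1}=\sigma_n([f])_1$.
After deleting a null set from $\Omega$, we have $|f(x)|\le\|f\|_{L_\infty}$ for all $x\in\Omega$ and all $f\in\mathcal A_1$.
Indeed, this can be arranged for the countably many finite sums with coefficients in $\mathbb Q+\mathrm i\mathbb Q$, and it passes to uniform limits.
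Note also that $B\ge1$.

\section{Recovery guarantees from a one-sided estimate}\label{sec:recovery}

Both decoders compute a vector $\bc\in\C^J$ from $(\bA,\by)$ and return $H_\bX(f)\coloneqq\sum_{j\in J}c_jb_j$.
Ties may be broken arbitrarily.

\begin{definition}[\rlasso]
Given $\lambda>0$, the output $\bc$ is a minimizer of $\|\bz\|_1+\lambda\|\bA\bz-\by\|_2$ over $\bz\in\C^J$.
\end{definition}

\begin{definition}[\omp]\label{def:omp}
Start with $S^0\coloneqq\emptyset$ and $\bp^0\coloneqq\mathbf 0$.
Given the residual $\br^k\coloneqq\by-\bA\bp^k$, choose $j\in J$ maximizing $|(\bA^*\br^k)_j|/\|\bA_j\|_2$ and put $S^{k+1}\coloneqq S^k\cup\{j\}$.
Then let $\bp^{k+1}$ minimize $\|\by-\bA\bp\|_2$ subject to $\supp(\bp)\subset S^{k+1}$.
The output after $K$ iterations is $\bc\coloneqq\bp^K$.
\end{definition}

\subsection{Analysis of the two decoders}\label{sec:analysis}

We work under the following restricted eigenvalue condition.

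\begin{definition}
We write $\bA\in\operatorname{RE}(n)$ if \eqref{eq:RE} holds and $\|\bA_j\|_2^2\le2$ for all $j\in J$.
\end{definition}

By \eqref{eq:RE}, such a matrix has no zero column.
Throughout this subsection, $n<|J|$, and the vectors $\bv\in\C^J$ and $\by\in\C^m$ are arbitrary.
We let $T$ index $n$ largest entries of $\bv$ and put
\begin{equation}\label{eq:rho}
\sigma\coloneqq\|\bv_{T^c}\|_1,\qquad \eta\coloneqq\|\bA\bv-\by\|_2,\qquad \rho\coloneqq n^{-1/2}\sigma+\eta.
\end{equation}
The goal for both decoders is
\begin{equation}\label{eq:goal}
\|\bv-\bc\|_2\le\beta\rho\qquad\text{and}\qquad\|\bv-\bc\|_1\le\beta\sqrt n\,\rho.
\end{equation}

\begin{prop}\label{prop:lasso}
Let $\bA\in\operatorname{RE}(n)$ and $\lambda=\kappa\sqrt n$ with $\kappa\ge3$.
Then the output of \rlasso\ satisfies \eqref{eq:goal} with $\beta=40\kappa$.
\end{prop}

\begin{proof}
Put $\bh\coloneqq\bv-\bc$ and $W\coloneqq\|\bh\|_1+\lambda\|\bA\bh\|_2$.
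The triangle inequality, used on $T$ and $T^c$ separately in the first estimate, gives
\[
\|\bc\|_1\ge\|\bv\|_1+\|\bh\|_1-2\|\bh_T\|_1-2\sigma,
\qquad
\|\bA\bc-\by\|_2\ge\|\bA\bh\|_2-\eta.
\]
By minimality, $\|\bc\|_1+\lambda\|\bA\bc-\by\|_2\le\|\bv\|_1+\lambda\eta$.
Since $\|\bh_T\|_1\le\sqrt n\|\bh\|_2$, it follows that
\[
W\le2\sqrt n\,\|\bh\|_2+2(\sigma+\lambda\eta).
\]
On the other hand, \eqref{eq:RE} and $\lambda\ge3\sqrt n$ yield
\[
2\sqrt n\,\|\bh\|_2\le2\sqrt{2n}\,\|\bA\bh\|_2+\tfrac18\|\bh\|_1\le0.95\,W.
\]
Hence $W\le40(\sigma+\lambda\eta)\le40\kappa\sqrt n\,\rho$, and $W$ bounds both $\|\bh\|_1$ and $\sqrt n\|\bh\|_2$.
\end{proof}

For \omp\ we need the elementary integral
\begin{equation}\label{eq:integral}
\int_0^\infty(2tu-cu^2)_+\frac{\mathrm dt}{t^3}=\int_{cu/2}^\infty(2tu-cu^2)\frac{\mathrm dt}{t^3}=\frac2c\qquad(u,c>0).
\end{equation}
Its value does not depend on $u$, so coefficients of different sizes need not be treated separately.

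\begin{prop}\label{prop:omp}
Let $\bA\in\operatorname{RE}(n)$.
Then the output of \omp\ after $K=24n$ iterations satisfies \eqref{eq:goal} with $\beta=21$.
\end{prop}

\begin{proof}
For $0\le k\le K$, put $\bh^k\coloneqq\bv-\bp^k$ and $t_k\coloneqq\|\bA^*\br^k\|_\infty$.
The vector $\bh^k$ agrees with $\bv$ outside $S^k$, and $|T\cup S^k|\le25n$.
This gives the first of the inequalities
\begin{equation}\label{eq:cone}
\|\bh^k\|_1\le5\sqrt n\,\|\bh^k\|_2+\sigma,
\qquad
\tfrac25\|\bh^k\|_2^2\le\|\bA\bh^k\|_2^2+\frac{\sigma^2}n.
\end{equation}
The second follows by inserting $\|\bh^k\|_1^2\le50n\|\bh^k\|_2^2+2\sigma^2$ into \eqref{eq:RE}.

\emph{Step 1: One iteration.}
The least squares update is at least as good as the best update of the selected coordinate alone.
Therefore
\begin{equation}\label{eq:decrease}
\|\br^k\|_2^2-\|\br^{k+1}\|_2^2\ge\max_{j\in J}\frac{|(\bA^*\br^k)_j|^2}{\|\bA_j\|_2^2}\ge\frac{t_k^2}2.
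\end{equation}
By the normal equations, $\bA^*\br^k$ vanishes on $S^k$.
Expanding $\eta^2=\|\br^k-\bA\bh^k\|_2^2$ and using \eqref{eq:cone}, we obtain
\begin{equation}\label{eq:excess}
\|\br^k\|_2^2-\eta^2=2\operatorname{Re}\langle\bA^*\br^k,\bh^k\rangle-\|\bA\bh^k\|_2^2
\le\sum_{j\notin S^k}\bigl(2t_k|v_j|-\tfrac25|v_j|^2\bigr)+\frac{\sigma^2}n.
\end{equation}

\emph{Step 2: Counting the iterations.}
We claim that $\|\br^K\|_2^2\le\eta^2+4\sigma^2/n$.
Suppose not, and consider the non-decreasing function
\[
F(t)\coloneqq\sum_{j\in T}\bigl(2t|v_j|-\tfrac25|v_j|^2\bigr)_++\bigl(2t\sigma-\tfrac3n\sigma^2\bigr)_+.
\]
The indices outside $T$ contribute at most $2t_k\sigma$ to the sum in \eqref{eq:excess}.
Thus \eqref{eq:decrease} and \eqref{eq:excess} give, for every $k<K$,
\[
\frac12\sum_{i=k}^{K-1}t_i^2\le\|\br^k\|_2^2-\|\br^K\|_2^2<F(t_k).
\]
In particular $t_k>0$, because $F(0)=0$.
Given $t>0$, we apply this to the first $k<K$ with $t_k\le t$ and get
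\[
\frac12\sum_{i=0}^{K-1}t_i^2\,\mathbf 1_{\{t_i\le t\}}\le F(t).
\]
This also holds if there is no such $k$, since the left side is then zero.
Now integrate against $t^{-3}\dd t$ over $(0,\infty)$.
Each $i$ contributes exactly $1/4$ on the left, and \eqref{eq:integral} applies to each nonzero term of $F$.
We arrive at the contradiction
\[
6n=\frac K4\le5n+\frac{2n}3.
\]

\emph{Step 3: The error.}
By the claim, $\|\bA\bh^K\|_2\le\|\br^K\|_2+\eta\le2\rho$.
Now \eqref{eq:cone} gives $\frac25\|\bh^K\|_2^2\le5\rho^2$, hence $\|\bh^K\|_2\le4\rho$ and $\|\bh^K\|_1\le21\sqrt n\,\rho$.
\end{proof}

\subsection{Recovery of functions}\label{sec:functions}

We next verify the condition $\operatorname{RE}(n)$ for the random matrix in \eqref{eq:matrix}.

\begin{prop}\label{prop:random}
There is a universal constant $\alpha>0$ with the following property.
If $1\le n<|J|$, $\gamma\in(0,1)$ and
\begin{equation}\label{eq:samples}
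m\ge\alpha B^2n\bigl(\log^2(2B^2n)\log|J|+\log(1/\gamma)\bigr),
\end{equation}
then $\bA\in\operatorname{RE}(n)$ with probability at least $1-\gamma$.
\end{prop}

\begin{proof}
We apply Lemma~\ref{lem:sampling}, with $\gamma/2$ in place of $\gamma$, to
\[
\mathcal D\coloneqq\{\pm b_j/B,\ \pm\mathrm ib_j/B\colon j\in J\},\qquad M=4|J|,\qquad\varepsilon\coloneqq(4096B^2n)^{-1}.
\]
For large $\alpha$, its hypothesis follows from \eqref{eq:samples}.
By homogeneity, it suffices to prove \eqref{eq:RE} when $\|\bz\|_1=1/(\sqrt2B)$.
In that case $B\sum_j(|\operatorname{Re}z_j|+|\operatorname{Im}z_j|)\le1$.
Since $0\in\conv\mathcal D$, the function $g\coloneqq\sum_jz_jb_j$ lies in $\conv\mathcal D$.
The conclusion of the lemma is then exactly \eqref{eq:RE}, because
\[
\int|g|^2\dd\mu=\|\bz\|_2^2,\qquad\int|g|^2\dd\mu_\bX=\|\bA\bz\|_2^2,\qquad8\varepsilon=\frac{\|\bz\|_1^2}{256\,n}.
\]

For the columns, fix $j$.
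The independent variables $Y_l\coloneqq|b_j(x^l)|^2/B^2\in[0,1]$ satisfy $\E\,2^{Y_l}\le1+\E Y_l\le e^{1/B^2}$.
Markov's inequality gives
\[
\mathbb P\bigl(\|\bA_j\|_2^2>2\bigr)=\mathbb P\Bigl(\sum_lY_l>2m/B^2\Bigr)\le(e/4)^{m/B^2}.
\]
For large $\alpha$ this is at most $\gamma/(2|J|)$, and a union bound finishes the proof.
\end{proof}

It remains to pass from coefficients to functions, which we do as in \cite{MNPSU}.

\begin{theorem}\label{thm:main}
Let $J\subset I$ be finite, let $n\in\mathbb N$ with $n<|J|$, let $\gamma\in(0,1)$, and let $m$ satisfy \eqref{eq:samples}.
Let $H_\bX$ be either \rlasso\ with $\lambda=\kappa\sqrt n$, $\kappa\ge3$, or \omp\ with $24n$ iterations.
Then, with probability at least $1-\gamma$, all $f\in\mathcal A_1$ and all $2\le q\le\infty$ satisfy
\[
\|f-H_\bX(f)\|_{L_q}\le(\beta+1)B^{1-2/q}\,n^{1/2-1/q}\bigl(n^{-1/2}\sigma_n(f;\mathcal B)_{\mathcal A_1}+\|f-P_Jf\|_{L_\infty}\bigr),
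\]
where $\beta=40\kappa$ for \rlasso\ and $\beta=21$ for \omp.
\end{theorem}

\begin{proof}
We work on the event $\bA\in\operatorname{RE}(n)$ of Proposition~\ref{prop:random}, which does not depend on $f$.
Take $\bv\coloneqq([f]_j)_{j\in J}$ and $\by$ from \eqref{eq:matrix}.
The quantities in \eqref{eq:rho} then satisfy
\[
\sigma\le\sigma_n(f;\mathcal B)_{\mathcal A_1}\qquad\text{and}\qquad\eta\le\|f-P_Jf\|_{L_\infty}.
\]
The function $g\coloneqq P_Jf-H_\bX(f)$ has the coefficient vector $\bv-\bc$.
By Propositions~\ref{prop:lasso} and~\ref{prop:omp}, we have $\|g\|_{L_2}\le\beta\rho$ and $\|g\|_{L_\infty}\le B\beta\sqrt n\,\rho$.
Hence
\[
\|g\|_{L_q}\le\|g\|_{L_2}^{2/q}\|g\|_{L_\infty}^{1-2/q}\le\beta\,(B\sqrt n)^{1-2/q}\rho.
\]
Adding $\|f-P_Jf\|_{L_q}\le\|f-P_Jf\|_{L_\infty}$ and using $B\sqrt n\ge1$ proves the assertion.
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
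Theorem~\ref{thm:main} contains \cite[Thm.~2.9]{MNPSU}.
\begin{enumerate}
\item The number of samples required there is
\[
m\ge\alpha B^2n\bigl(\ell^2\log|J|+\ell\log(\ell/\gamma)\bigr),\qquad\ell=\log(B^2n).
\]
For $\ell\ge\log2$ we have $\ell\log\ell\ge-\frac45\ell^2\log|J|$, so this condition implies \eqref{eq:samples} after a change of $\alpha$.
The remaining case $B^2n<2$ forces $n=1$.
There the printed expression degenerates and has to be read with $\ell=\log(2B^2n)$, in line with \cite[Thm.~A.2]{MNPSU}, and the same implication holds.
Condition \eqref{eq:samples} is slightly weaker, since $\log(1/\gamma)$ is not multiplied by $\ell$.

\item The \rlasso\ parameter in \cite{MNPSU} is $\lambda=3\tau\sqrt n$, where the null space constant is $\tau=\sqrt{1+\delta}/(1-2\delta)$ with $0\le\delta\le1/3$.
This corresponds to $\kappa\in[3,6\sqrt3]$, so $\beta$ is bounded by a universal constant.

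\item In \cite{MNPSU}, \omp\ is written for the matrix with normalized columns.
Definition~\ref{def:omp} produces the same index sets and residuals.
It expresses the coefficients with respect to $\bA$, as is needed to form $\sum_jc_jb_j$ and as is done in the proof of \cite[Prop.~2.7]{MNPSU}.
\end{enumerate}
\end{remark}

\appendix
\section{One-sided discretization on a convex hull}\label{app:sampling}

We use Hoeffding's inequality \cite{Hoe} in the following form.
The average of $k$ independent random variables with values in $[-1,1]$ deviates from its mean by more than $s$ with probability at most $2e^{-ks^2/2}$.
For complex variables of modulus at most $1$, treating real and imaginary parts separately gives the bound $4e^{-ks^2/4}$.

\begin{lemma}\label{lem:sampling}
Let $\mathcal D$ be a set of $M$ measurable functions $\Omega\to\C$ of modulus at most $1$.
Let $\varepsilon,\gamma\in(0,1)$, put $L\coloneqq1600\log(4/\varepsilon)$, and suppose that
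\begin{equation}\label{eq:mlemma}
\varepsilon m\ge2L\log(1/\varepsilon)\log(2M)+\log(1/\gamma).
\end{equation}
Then, with probability at least $1-\gamma$,
\[
\int|g|^2\dd\mu\le2\int|g|^2\dd\mu_\bX+8\varepsilon\qquad\text{for all }g\in\conv\mathcal D.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: A union bound.}
For a fixed measurable set $U$, independence gives
\[
\E\,e^{-m\mu_\bX(U)/2}=\bigl(1-(1-e^{-1/2})\mu(U)\bigr)^m\le e^{-3m\mu(U)/8}.
\]
By Markov's inequality, the estimate $\frac34\mu(U)\le\mu_\bX(U)+2u/m$ therefore fails with probability at most $e^{-u}$.
For each $k\ge1$ and each $\ba=(a_1,\dots,a_k)\in\mathcal D^k$, we apply this to
\[
U_\ba\coloneqq\Bigl\{x\in\Omega\colon\Bigl|\frac1k\sum_{i=1}^ka_i(x)\Bigr|>\sqrt{L/k}\Bigr\},\qquad u\coloneqq k\log(2M)+\log(1/\gamma).
\]
The failure probabilities sum to at most $\sum_{k\ge1}M^k(2M)^{-k}\gamma=\gamma$.
So, with probability at least $1-\gamma$,
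\begin{equation}\label{eq:sets}
\tfrac34\mu(U_\ba)\le\mu_\bX(U_\ba)+\frac2m\bigl(k\log(2M)+\log(1/\gamma)\bigr)\qquad\text{for all }k\ge1,\ \ba\in\mathcal D^k.
\end{equation}
We fix a sample $\bX$ with this property.

\emph{Step 2: One level.}
Let $g\in\conv\mathcal D$ and $t\in(0,1]$, and put $k\coloneqq\lceil L/t^2\rceil$.
Since $L\le kt^2\le L+1$, we have $0.95t\le\sqrt{L/k}\le t$ and $k\le2L/t^2$.
Draw $a_1,\dots,a_k$ independently from $\mathcal D$, according to the weights of a convex combination representing $g$.
For each fixed $x$, Hoeffding's inequality shows that
\[
\Bigl|\frac1k\sum_{i=1}^ka_i(x)-g(x)\Bigr|\le\frac t{20}
\]
except with probability at most $4e^{-kt^2/1600}\le\varepsilon$.
Whenever this estimate holds,
\[
|g(x)|>1.1t\quad\Longrightarrow\quad x\in U_\ba\quad\Longrightarrow\quad|g(x)|>0.9t.
\]
Integrating in $x$ with respect to $\mu$ and $\mu_\bX$, respectively, we find
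\[
\mu(|g|>1.1t)\le\E_\ba\,\mu(U_\ba)+\varepsilon,\qquad\E_\ba\,\mu_\bX(U_\ba)\le\mu_\bX(|g|>0.9t)+\varepsilon.
\]
Averaging \eqref{eq:sets} over $\ba$ thus gives
\begin{equation}\label{eq:level}
\tfrac34\mu(|g|>1.1t)\le\mu_\bX(|g|>0.9t)+\tfrac74\varepsilon+\frac2m\Bigl(\frac{2L\log(2M)}{t^2}+\log(1/\gamma)\Bigr).
\end{equation}

\emph{Step 3: Integration over the level.}
For every probability measure $\nu$ and every $c>0$,
\[
\int_0^\infty\nu(|g|>ct)\,2t\dd t=c^{-2}\int|g|^2\dd\nu.
\]
Integrate \eqref{eq:level} against $2t\dd t$ over $[\sqrt\varepsilon,1]$.
Since $\int_{\sqrt\varepsilon}^12t^{-1}\dd t=\log(1/\varepsilon)$, the last term contributes at most $2\varepsilon$ by \eqref{eq:mlemma}.
On the left side, the omitted range $t<\sqrt\varepsilon$ accounts for at most $\frac34\varepsilon$, and the range $t>1$ for nothing, because $|g|\le1$.
Altogether,
\[
\frac{3}{4\cdot1.21}\int|g|^2\dd\mu\le\frac1{0.81}\int|g|^2\dd\mu_\bX+\frac92\,\varepsilon.
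\]
After multiplication by $4\cdot1.21/3$, the two constants on the right are $4.84/2.43<2$ and $7.26<8$.
\end{proof}

\end{document}
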